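\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\anc}{\beta_{\mathtt{anc}}}
\newcommand{\Prob}{\mathtt{Prob}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Local Coreset Theorem for\\ Gradient Descent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em local coreset} is a small weighted subset of the training data that
preserves the empirical risk on a ball of hypotheses. Huang, Huang, Liu, Freris
and Ding proved that layered sampling builds one in linear time, with size
governed by the dimension or, for sparse hypotheses, by the sparsity. Their
proof and the related ones discretize the ball. In this paper we prove their
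theorem by testing the sample at one random hypothesis. Any sample that is not
a coreset has a definite chance of failing the test, while Hoeffding's
inequality shows that the test is almost always passed. The proof has no grid,
net or union bound, and it treats the dense and sparse cases together.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A {\em coreset} replaces a large dataset by a few weighted items on which an
objective takes nearly the same values. We study coresets for {\em Empirical
Risk Minimization (ERM)}. The input is a set $P$ of $n\geq 2$ items
$(x_i,y_i)$, each with a non-negative loss $f_i(\beta)=f(\beta,x_i,y_i)$, and
one minimizes
\[
F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta)
\]
over the hypotheses $\beta\in\mathbb{R}^d$.

Gradient descent tends to spend many consecutive steps in one small region.
Huang {\em et al.}~\cite{HHLFD} therefore ask for a coreset that is accurate
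only on a ball, and rebuild it whenever the iterate reaches the boundary. The
main theorem behind this ``sequential coreset'' framework
\cite[Theorem~1]{HHLFD} bounds the size of such a local coreset for any smooth
losses, convex or not.

The difficulty is that a single sample has to be accurate at infinitely many
hypotheses. The proof in~\cite{HHLFD} applies Hoeffding's inequality to each
layer of the data with its own tolerance and takes a union bound over the
layers. It then lays a grid on the ball, counts the cells, takes a second union
bound, extends the estimate off the grid, and solves for two auxiliary accuracy
parameters.

\subsection{Our Contributions}
\label{sec-our}

We give a shorter proof of the full theorem, for the same algorithm. It rests
on the following observation.

{\em If the sampling error is large at one hypothesis, then it is still half as
large on a copy of the ball shrunk toward that hypothesis. A random point of the
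ball therefore has a definite chance of detecting it.}

The proof computes the probability of detection in two ways, first with the
point fixed and then with the sample fixed.
\begin{itemize}
\item The only result quoted is Hoeffding's inequality. It is used once, at one
hypothesis, for all layers together.
\item The only geometry is that scaling a $k$-dimensional set by $\eta$
multiplies its volume by $\eta^k$. The dense case is the case $k=d$ of the
sparse one.
\item The gradient guarantee of~\cite{HHLFD} and the extension to non-smooth
regularizers follow in a few lines each.
\end{itemize}
The proof of the theorem is complete at the end of Section~\ref{sec-ana}. As a
supplement, Appendix~\ref{sec-sharp} shows that the same test point also gives
a bound without the extra logarithmic factors.

\subsection{Related Works}
\label{sec-related}

\textbf{Coresets.} Layered sampling is due to Chen~\cite{Chen}, and Ding and
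Wang~\cite{DW} adapted it to a local range of solutions. The algorithm below
and the counting inequality~(\ref{for-mass}) are those of~\cite{HHLFD}. Wang,
Guo and Ding~\cite{WGD} obtained related bounds in terms of the doubling
dimension. The last three papers all discretize the range of solutions.

\textbf{Uniform convergence.} The simplest earlier route to the theorem that we
know is the covering argument for Lipschitz losses~\cite{SSSS}; see
also~\cite{Feldman}. One selects a maximal separated set, shows that it is a
net, bounds its size by packing disjoint balls into a larger ball, takes a
union bound, and passes from the net to the whole domain. Our argument keeps
the Lipschitz estimate and the scaling of volume. It dispenses with the
selection, the packing and the union bound. Pooling the layers in one tail
bound is a separate and routine saving, which a covering proof could also use.

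\textbf{Volume arguments.} The two ideas we combine are classical. Salem and
Zygmund~\cite{SZ} bound the maximum of a random trigonometric polynomial by
noting that it stays large on an interval and then integrating; see also
Kahane~\cite[Chapter~6]{Kahane}. Shrinking a convex set toward a distinguished
point is the device of Blum and Kalai~\cite{BK} for universal portfolios. Our
contribution is to use them to prove the coreset theorem. As in~\cite{HHLFD},
we regard the sparse vectors as a union of coordinate subspaces.

\section{Preliminaries}
\label{sec-pre}

We work under the hypothesis of~\cite{HHLFD}. Throughout, $\|\cdot\|$ is the
Euclidean norm and $\log$ has base $2$.

\begin{assumption}[Lipschitz Smoothness]
\label{assump-lip}
For some $L>0$, all $i$, and all $\beta,\beta'\in\mathbb{R}^d$, we have
$\|\nabla f_i(\beta)-\nabla f_i(\beta')\|\leq L\|\beta-\beta'\|$.
\end{assumption}

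Fix an anchor $\anc\in\mathbb{R}^d$, a radius $R\geq0$ and $\epsilon\in(0,1)$.
Let $B$ be the closed ball of radius $R$ around $\anc$. For $1\leq k\leq d$,
let $B_k$ consist of the points of $B$ with at most $k$ non-zero entries, so
that $B_d=B$. The anchor itself need not be sparse. We assume
$B_k\neq\emptyset$, since otherwise there is nothing to prove.

\begin{definition}[Local $\epsilon$-Coreset]
Let $W=[w_1,\ldots,w_n]$ be non-negative weights with sum $n$, and put
$\tilde F=\frac1n\sum_i w_if_i$. We call $W$ a local $\epsilon$-coreset on
$B_k$ if $|\tilde F(\beta)-F(\beta)|\leq\epsilon F(\beta)$ for every
$\beta\in B_k$. Its size is the number of non-zero weights.
\end{definition}

We need Hoeffding's inequality in the following form. Let $X_j$ be the mean of
$q_j$ entries drawn uniformly, with or without replacement, from a finite list
of numbers in an interval of length $a_j$. Hoeffding~\cite{Hoeffding} proved
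that $\E\,e^{t(X_j-\E X_j)}\leq e^{t^2a_j^2/(8q_j)}$ for all real $t$ (his
Theorem~4 covers sampling without replacement). If the $X_j$ are independent,
multiplying these bounds and applying Markov's inequality gives, for $\tau>0$,
\begin{equation}
\label{for-hoeffding}
\Prob\Big[\Big|\sum_j (X_j-\E X_j)\Big|>\tau\Big]
\leq 2\exp\Big(-\frac{2\tau^2}{\sum_j a_j^2/q_j}\Big).
\end{equation}

\section{Local $\epsilon$-Coreset Construction}
\label{sec-construction}

We recall the construction of~\cite{HHLFD} in Algorithm~\ref{alg-local} and
analyze it in Section~\ref{sec-ana}. Sections~\ref{sec-grad}
and~\ref{sec-beyond} treat gradients and regularizers. We identify each item
with its index.

\begin{algorithm}[htb]
\caption{Layered Sampling~\cite{HHLFD}}
\label{alg-local}
\textbf{Input:} the dataset $P$, the anchor $\anc$, and a sample size $q$.
\begin{enumerate}
\item Compute $H=F(\anc)$ and $N=\lceil\log n\rceil$.
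\item Form the layers $P_0=\{i: f_i(\anc)\leq H\}$ and
\[P_j=\{i: 2^{j-1}H<f_i(\anc)\leq 2^jH\},\qquad 1\leq j\leq N.\]
\item Independently for each non-empty layer, choose a uniformly random subset
$Q_j\subseteq P_j$ of size $\min\{q,|P_j|\}$. Give weight $|P_j|/|Q_j|$ to the
items of $Q_j$ and weight $0$ to the other items of $P_j$.
\end{enumerate}
\textbf{Output:} the weight vector $W$.
\end{algorithm}

The layers cover $P$ because $f_i(\anc)\leq nH$, and so the weights sum to $n$.
Write $\pi_j=|P_j|/n$. Every $i\in P_j$ satisfies $2^jH\leq H+2f_i(\anc)$.
Averaging over all items gives, for $H>0$,
\begin{equation}
\label{for-mass}
\sum_j \pi_j2^j\leq 3.
\end{equation}

\subsection{Theoretical Analysis}
\label{sec-ana}

Let $M=\max_i\|\nabla f_i(\anc)\|$ and $m=\min_{\beta\in B}F(\beta)$. The size
bound is vacuous when $m=0$, so we assume $m>0$. Put
\[
K=M+LR,\qquad A=H+KR=H+MR+LR^2,\qquad \kappa=\frac{A}{\epsilon m}.
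\]
Note that $\kappa>1$, since $m\leq H$.

\begin{theorem}
\label{the-main}
Let $1\leq k\leq d$ and
$q=\big\lceil 18\kappa^2\ln\big(2n\binom dk(8\kappa)^k\big)\big\rceil$. With
probability at least $1-\frac1n$, Algorithm~\ref{alg-local} returns a local
$\epsilon$-coreset on $B_k$. Its size is $O(\kappa^2d\log^2n)$ for the whole
ball ($k=d$), and $O(\kappa^2k\log(nd)\log n)$ in general. The running time is
$O(n\cdot t_f)$, where $t_f$ is the cost of evaluating one loss.
\end{theorem}

\begin{remark}
These are the bounds
$\tilde O\big((\frac{H+MR+LR^2}{m})^2\frac{d}{\epsilon^2}\big)$ and
$\tilde O\big((\frac{H+MR+LR^2}{m})^2\frac{k\log d}{\epsilon^2}\big)$
of~\cite[Theorem~1]{HHLFD}, with only $\log^2 n$ hidden by $\tilde O$. As
in~\cite{HHLFD}, the sample size is a parameter supplied to the algorithm.
\end{remark}

We dispose of the running time first. After the $n$ losses have been evaluated,
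an item of $P_j$ is placed by repeated doubling with $j+1\leq2^j$ comparisons.
By~(\ref{for-mass}) this makes at most $3n$ comparisons in all. Drawing the
subsets takes $O(n)$ time.

For the quality guarantee, let $Z=\tilde F-F$ be the sampling error. By
Assumption~\ref{assump-lip}, $\|\nabla f_i\|\leq K$ on $B$. Thus each $f_i$ is
$K$-Lipschitz on $B$, so are the averages $F$ and $\tilde F$, and $Z$ is
$2K$-Lipschitz on $B$.

\begin{lemma}
\label{lem-fixed}
For each fixed $\beta\in B$, we have
$\Prob\big[|Z(\beta)|>\epsilon m/2\big]\leq 2e^{-q/(18\kappa^2)}$.
\end{lemma}

\begin{proof}
We have $Z(\beta)=\sum_j(X_j-\E X_j)$, where $X_j$ is the mean of the numbers
$\pi_jf_i(\beta)$ over $i\in Q_j$. A layer that is taken whole contributes
nothing and can be omitted. For $i\in P_j$ these numbers lie between $0$ and
$a_j=\pi_j(2^jH+KR)$. By~(\ref{for-mass}), $\sum_ja_j\leq3A$, and hence
$\sum_ja_j^2/q\leq9A^2/q$. Apply~(\ref{for-hoeffding}) with
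$\tau=\epsilon m/2$.
\end{proof}

Next we define the \textbf{test point} $U$. The set $B_k$ is the union of the
non-empty sections of $B$ by $k$-dimensional coordinate subspaces. There are at
most $\binom dk$ of them, and each is a $k$-dimensional ball or a single point.
Independently of the algorithm, choose one section uniformly and let $U$ be a
uniform point in it. For $k=d$, this is just a uniform point of $B$.

\begin{lemma}
\label{lem-test}
For all $\beta\in B_k$ and $\eta\in(0,1]$, we have
$\Prob\big[\|U-\beta\|\leq2\eta R\big]\geq\eta^k/\binom dk$.
\end{lemma}

\begin{proof}
Let $C$ be a section containing $\beta$. It is chosen with probability at least
$1/\binom dk$. The shrunken copy $\beta+\eta(C-\beta)$ lies within distance
$2\eta R$ of $\beta$, is contained in $C$ by convexity, and carries a fraction
$\eta^k$ of the uniform measure on $C$ (all of it if $C$ is a point).
\end{proof}

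\begin{proof}[Proof of Theorem~\ref{the-main}]
Call the sample {\em bad} if $|Z(\beta)|>\epsilon m$ for some $\beta\in B_k$. A
sample that is not bad gives a local $\epsilon$-coreset, since $m\leq F$ on
$B$.

Fix a bad sample and such a $\beta$, and take $\eta=1/(8\kappa)$. Within
distance $2\eta R$ of $\beta$, the error $Z$ changes by at most
$4\eta KR\leq\epsilon m/2$, so there $|Z|>\epsilon m/2$. Lemma~\ref{lem-test}
bounds from below the chance that $U$ lands there. Conditioning on the sample
for the left inequality, and on $U$ for the right one (Lemma~\ref{lem-fixed}),
we obtain
\begin{equation}
\label{for-key}
\frac{\Prob[\text{bad}]}{\binom dk(8\kappa)^k}
\;\leq\;\Prob\Big[|Z(U)|>\frac{\epsilon m}{2}\Big]
\;\leq\;2e^{-q/(18\kappa^2)}.
\end{equation}
By the choice of $q$, this says that $\Prob[\text{bad}]\leq1/n$.

The size is at most $\min\{n,(N+1)q\}$. If $\kappa>n$, it is less than
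$\kappa^2$. Otherwise $q=O\big(\kappa^2(k\log n+\log\binom dk)\big)$, and both
size bounds follow from $\binom dd=1$ and $\binom dk\leq d^k$.
\end{proof}

\begin{remark}
The quality guarantee is proved in the same way for sampling with replacement,
with repeated items counted by multiplicity. It also holds for unequal sample
sizes $q_j$ whenever $\sum_ja_j^2/q_j\leq9A^2/q$. By~(\ref{for-mass}) it
suffices that $q_j\geq q\,(H+2^{-j}KR)^2/A^2$. Up to constant factors, this is
how the sizes chosen in~\cite{HHLFD} depend on $j$.
\end{remark}

\subsection{Gradient Preservation}
\label{sec-grad}

The same test gives the gradient guarantee of~\cite[Theorem~2]{HHLFD}.

\begin{theorem}
Let $0<\sigma\leq K$ and
$q=\big\lceil8(K/\sigma)^2\ln\big(2nd\binom dk(8K/\sigma)^k\big)\big\rceil$.
With probability at least $1-\frac1n$, the output of Algorithm~\ref{alg-local}
satisfies $\|\nabla\tilde F(\beta)-\nabla F(\beta)\|_\infty\leq\sigma$ for all
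$\beta\in B_k$.
\end{theorem}

\begin{proof}
Fix a coordinate $l$. Since $|\partial_lf_i|\leq K$ on $B$,
inequality~(\ref{for-hoeffding}) with $a_j=2K\pi_j$ gives
$\Prob[|\partial_lZ(U)|>\sigma/2]\leq2e^{-q\sigma^2/(8K^2)}$. The function
$\partial_lZ$ is $2L$-Lipschitz. For $\eta=\sigma/(8K)$ it therefore changes by
at most $4\eta LR\leq\sigma/2$ over distance $2\eta R$. As in~(\ref{for-key}),
the probability that $|\partial_lZ|$ exceeds $\sigma$ somewhere on $B_k$ is at
most $\binom dk\eta^{-k}\cdot2e^{-q\sigma^2/(8K^2)}\leq1/(nd)$. Sum over $l$.
\end{proof}

\subsection{Beyond Gradient Descent}
\label{sec-beyond}

Suppose that $f_i=g_i+r$, where the $g_i\geq0$ satisfy
Assumption~\ref{assump-lip} and $r\geq0$ is any common regularizer, for example
$\lambda\|\beta\|_p$ with $\lambda,p>0$. Define $M$ and $L$ from the $g_i$.
Define $H$, $m=\inf_BF$ and the layers from the $f_i$. Then
Theorem~\ref{the-main} holds as stated. Indeed, $r$ cancels in $Z$ because the
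weights sum to $n$. Each $g_i$ is $K$-Lipschitz on $B$, and it satisfies
$0\leq g_i\leq2^jH+KR$ there when $i\in P_j$. So the Lipschitz bound on $Z$ and
Lemma~\ref{lem-fixed} are proved with $g_i$ in place of $f_i$, and the rest is
unchanged.

\section{Conclusions and Future Work}

The local coreset theorem reduces to the two inequalities in~(\ref{for-key}):
one is a scaling of volume and the other is Hoeffding's bound. The algorithm is
unchanged, so the sequential framework of~\cite{HHLFD} applies as before. It
would be interesting to find equally short proofs for global coresets, where
the hypothesis space is unbounded and has no uniform test point.

\appendix
\section{Removing the Logarithmic Factors}
\label{sec-sharp}

Nothing above depends on this appendix. Integrating over the shrinking factor
$\eta$, instead of fixing it, gives a sharper bound of the kind usually
obtained by chaining. The proof combines a standard moment count with the usual
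proof of Morrey's inequality~\cite[Chapter~7]{GT}. Bounding suprema of random
fields through such inequalities is an established technique; see, {\em e.g.},
\cite{Yoshida}.

\begin{theorem}
Let $s=\lceil k+\log\binom dk+\log n\rceil$ and
$q=\lceil560^2\kappa^2s\rceil$. Run Algorithm~\ref{alg-local} with
$|Q_j|=\min\{q_j,|P_j|\}$, where $q_j=\lceil q\pi_j2^j/3\rceil$. With
probability at least $1-\frac1n$, it returns a local $\epsilon$-coreset on
$B_k$. The size is $O\big(\kappa^2(k\log\frac{ed}{k}+\log n)\big)$.
\end{theorem}

\begin{proof}
By~(\ref{for-mass}), $\sum_jq_j\leq q+N+1\leq2q$, which bounds the size. Let
$V=(Z,R\nabla Z)$ and $v_i=(f_i,R\nabla f_i)$. On $B$ we have
$\|v_i\|\leq2^{j+1}A$ for $i\in P_j$. Layers that are taken whole contribute
nothing to $V$, and we omit them.

{\em A fixed hypothesis.} Fix $\beta\in B$, and suppose first that the $q_j$
draws are made with replacement. Then $V(\beta)$ is a sum of at most $2q$
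independent centered vectors, each of norm at most
$(\pi_j/q_j)2^{j+2}A\leq12A/q$. Expand $\|V(\beta)\|^{2s}$ into products of $s$
inner products of these vectors. A product in which some vector occurs exactly
once has mean zero. Each of the other products involves at most $s$ distinct
vectors, so their number is at most $\binom{2q}{s}s^{2s}\leq(2eqs)^s$. Hence
\begin{equation}
\label{for-moment}
\E\|V(\beta)\|^{2s}\leq(12A/q)^{2s}(2eqs)^s\leq\big(28A\sqrt{s/q}\big)^{2s}.
\end{equation}
Now enlarge the set of draws from $P_j$, uniformly at random, to a subset $Q_j$
of size $q_j$. By symmetry $Q_j$ is uniform, and given $Q_j$ each draw is
uniform on $Q_j$. Thus $V(\beta)$ without replacement is a conditional
expectation of $V(\beta)$ with replacement, and by Jensen's inequality it also
satisfies~(\ref{for-moment}).

{\em A fixed sample.} Put $D=(\E_U\|V(U)\|^{2s})^{1/(2s)}$. Given
$\beta\in B_k$, let $U_1$ be uniform on a section containing $\beta$, and let
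$U_\eta=\beta+\eta(U_1-\beta)$ for $\eta\in(0,1]$. As in Lemma~\ref{lem-test},
the law of $U_\eta$ is at most $\binom dk\eta^{-k}\leq(4/\eta)^s$ times the law
of $U$. H\"older's inequality gives $\E\|V(U_\eta)\|\leq2\eta^{-1/2}D$. Since
$Z(\beta)=Z(U_1)-\int_0^1\langle\nabla Z(U_\eta),U_1-\beta\rangle\,d\eta$ and
$\|U_1-\beta\|\leq2R$, we get
\[
|Z(\beta)|\leq2D+2\int_0^12\eta^{-1/2}D\,d\eta=10D.
\]

Finally, average~(\ref{for-moment}) over $\beta=U$. By Markov's inequality,
$D\leq56A\sqrt{s/q}$ except with probability $4^{-s}\leq1/n$. In that case
$|Z|\leq560A\sqrt{s/q}\leq\epsilon m$ throughout $B_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
{\em Machine Learning}, 35:193--205, 1999.

\bibitem{Chen}
K.~Chen.
On coresets for $k$-median and $k$-means clustering in metric and Euclidean
spaces and their applications.
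{\em SIAM Journal on Computing}, 39(3):923--947, 2009.

\bibitem{DW}
H.~Ding and Z.~Wang.
Layered sampling for robust optimization problems.
In {\em ICML}, 2020. arXiv:2002.11904.

\bibitem{Feldman}
V.~Feldman.
Generalization of ERM in stochastic convex optimization: The dimension strikes
back.
In {\em NIPS}, 2016. arXiv:1608.04414.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
{\em Elliptic Partial Differential Equations of Second Order}.
Springer, 2nd edition, 1983.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{HHLFD}
J.~Huang, R.~Huang, W.~Liu, N.~M. Freris, and H.~Ding.
A novel sequential coreset method for gradient descent algorithms.
In {\em ICML}, 2021. arXiv:2112.02504.

\bibitem{Kahane}
J.-P. Kahane.
{\em Some Random Series of Functions}.
Cambridge University Press, 2nd edition, 1985.

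\bibitem{SZ}
R.~Salem and A.~Zygmund.
Some properties of trigonometric series whose terms have random signs.
{\em Acta Mathematica}, 91:245--301, 1954.

\bibitem{SSSS}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
Stochastic convex optimization.
In {\em COLT}, 2009.

\bibitem{WGD}
Z.~Wang, Y.~Guo, and H.~Ding.
Robust and fully-dynamic coreset for continuous-and-bounded learning (with
outliers) problems.
In {\em NeurIPS}, 2021. arXiv:2107.00068.

\bibitem{Yoshida}
N.~Yoshida.
Polynomial type large deviation inequalities and quasi-likelihood analysis for
stochastic differential equations.
{\em Annals of the Institute of Statistical Mathematics}, 63:431--479, 2011.

\end{thebibliography}
\end{document}
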